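# Generalized least squares on the time-averaged mean squared displacement: phase transitions beyond the Rosenblatt threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-averaged mean squared displacement (TAMSD) of a fractional Gaussian particle has a Rosenblatt limit when the diffusion exponent satisfies $\alpha>3/2$. We determine what generalized least squares (GLS) does to this limit. The number $m$ of lags is fixed, and the motion is fractional Brownian motion or, for suitably growing lags, any process in the class of Didier and Zhang. For $m\ge3$, the bias-corrected log-log estimator of Zhang et al. is asymptotically normal at the standard rate for all $\alpha<7/4$, and loses this rate for all but finitely many $\alpha>7/4$. GLS with the exact covariance matrix keeps the standard rate up to $\alpha=2-1/(2m-2)$. Beyond that point, its centered limit is a multiple of the Rosenblatt law's orthogonal polynomial of degree $m-1$, evaluated at a Rosenblatt variable. For fractional Brownian motion with $\alpha>7/4$, log-log regressions with deterministic weights stay bounded away from the Cramér–Rao bound, uniformly over fixed sets of lags. By contrast, a weighted fit of the untransformed TAMSD at $m\ge3$ lags is asymptotically normal at the standard rate for every $0<\alpha<2$. It yields chi-square tests of fluid heterogeneity over this whole range.

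## 1 Introduction

In this paper, we find the asymptotic distribution of GLS estimators of the diffusion exponent under strong superdiffusion. We then use the answer to build heterogeneity tests that are valid for every exponent in $(0,2)$.

A tracer with position $X$ has diffusion exponent $\alpha$ if $\langle X^2(t)\rangle\approx\sigma^2t^\alpha$, where $\langle\cdot\rangle$ denotes expectation. Given $X(1),\dots,X(N)$, one usually computes the TAMSD
$$M_N(\tau_k)=\frac1{N-\tau_k}\sum_{j=1}^{N-\tau_k}\{X(j+\tau_k)-X(j)\}^2,\qquad k=1,\dots,m,$$
and regresses its logarithm on $\log\tau_k$. Didier and Zhang [8] showed that the ordinary least squares (OLS) slope has a Gaussian limit for $\alpha\le3/2$, and a Rosenblatt limit [16, 17] at a slower rate for $\alpha>3/2$.

Zhang, Crizer, Schoenfisch, Hill and Didier [18] replaced OLS with a bias-corrected GLS procedure and proved asymptotic normality for $\alpha<3/2$. Their Remark 3.2 states, without proof, that the new estimator has nonstandard rates and a non-Gaussian limit in the strongly superdiffusive range. Their conclusion asks for tests that cover all of $(0,2)$, and suggests that TAMSD-based methods cannot provide them.

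We ask whether GLS does inherit the Rosenblatt limit. As noted in [8], the Rosenblatt fluctuation is the same random variable at every lag. It adds a ballistic term, proportional to $\tau_k^2$, to the TAMSD curve, and GLS tends to remove a direction of dominating variance. However, the logarithm turns this one term into a power series in the Rosenblatt variable, and each power has its own profile across lags. Under the assumptions of Section 2, the outcome is as follows.

**(a)** With the exact covariance matrix, each lag beyond the second cancels one more power. There are transitions at $\alpha=7/4,\ 11/6,\ 15/8,\dots$, and the non-Gaussian limits are given by orthogonal polynomials of the Rosenblatt law (Theorem 3.1).

**(b)** For $m\ge3$, the estimator of [18] cancels the first power but in general not the second. Its threshold is $7/4$, whatever the number of lags (Theorem 3.2). In particular, the statement in [18, Remark 3.2] fails for $m\geq 3$ and $3/2\le\alpha<7/4$.

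**(c)** For $m\ge3$, fitting the curve without taking logarithms removes all these transitions (Theorem 3.3).

Several ingredients are classical. Hosking [11] showed that differences of sample autocovariances of a long memory series are asymptotically normal. Gaussian estimators for all $\alpha$ are obtained from higher order increments in [3, 6, 12, 13], and Kent and Wood [13] and Bardet [3] combine such increments with GLS. Asymptotic independence of Gaussian and Rosenblatt limits is studied in [1, 15]. Weighted fits of mean squared displacement curves are discussed in [2, 9], and the estimator in (c) is of minimum distance type [10].

Thus the existence of a Gaussian estimator on $(0,2)$ is not new. Our contribution is the limit theory in (a) and (b), the efficiency barrier in Proposition 3.1, and the fact that in (c) the covariance weights of [18] perform the necessary differencing by themselves. We know of no earlier occurrence of the limits in (a) and (b).

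Section 2 fixes the assumptions, Section 3 contains the results on estimation, and Section 4 gives the tests. All proofs are in the Appendix.

## 2 Background

Throughout, $X$ is a centered Gaussian process with stationary increments, and $0<\alpha<2$. The lags are $\tau_k=w_k\tau$, where $w_1<\dots<w_m$ are fixed positive integers. The integer $\tau=\tau(N)$ is either constant or tends to infinity. We write
$$\varepsilon=\tau/N\to0,\qquad d=2-\alpha,$$
and call $\sqrt\varepsilon$ the *standard rate*. Let
$$Y(j)=\frac{X(j+\tau)-X(j)}{\sigma\tau^{\alpha/2}},\qquad r_\alpha(t)=\tfrac12\big(|t+1|^\alpha-2|t|^\alpha+|t-1|^\alpha\big).$$
Our standing assumption is
$$\sup_{i\in\mathbb Z}\big|\langle Y(i)Y(0)\rangle-r_\alpha(i/\tau)\big|=o(\sqrt\varepsilon).\tag{A}$$

**Example 2.1.** For fractional Brownian motion (fBm) with Hurst index $\alpha/2$, the left-hand side of (A) is zero.

**Example 2.2.** For the processes considered in [8, 18], Lemma A.1 of [8] bounds the left-hand side of (A) by $C\tau^{-\delta}$, where $\delta>0$ depends on the model. Those papers assume $N/\tau^{1+\delta/2}\to0$, which gives $\tau^{-\delta}=o(\varepsilon^2)$. So (A) holds in their setting.

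**The regression.** Let $z=(\log M_N(\tau_k))_k$, and let $D$ be the $m\times2$ matrix with rows $(1,\log w_k)$. The parameter is $\theta=(\log(\sigma^2\tau^\alpha),\alpha)^T$. An estimator of $\log\sigma^2$ is recovered as $\hat\theta_1-\hat\theta_2\log\tau$. The standard estimator is
$$\theta_{\rm stand}=(T_{\rm stand},A_{\rm stand})^T=(D^TD)^{-1}D^Tz.$$

Functions and products of vectors are taken entrywise. Put $v(a)=w^{2-a}$ and $v_j=w^{jd}$, so that $v_1=v(\alpha)$. Define
$$\mathcal L_n=\{\ell\in\mathbb R^m:\ \ell\cdot\mathbf 1=0,\ \ \ell\cdot\log w=1,\ \ \ell\cdot v_j=0\text{ for }1\le j\le n\}.$$
The statistics $\ell\cdot z$ with $\ell\in\mathcal L_0$ are the linear slope estimators that are exact on power laws. By Rolle's theorem, $\mathbf 1,\log w,v_1,\dots,v_{m-2}$ is a basis of $\mathbb R^m$. Hence $\mathcal L_n$ is nonempty for $n\le m-2$, and $\mathcal L_{m-2}$ is a single point.

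**The Gaussian variance.** Let $c_a=\Gamma(a+1)\sin(\pi a/2)/(2\pi)$, and set
$$f_\alpha(y)=\begin{cases}c_\alpha|y|^{-\alpha-1},&\tau\to\infty,\\ c_\alpha\mathbf 1_{\{|y|<\pi\tau\}}\sum_{n\in\mathbb Z}|y+2\pi\tau n|^{-\alpha-1},&\tau\text{ constant}.\end{cases}$$
Define
$$p_\ell(y)=\sum_k\ell_kw_k^{-\alpha}|e^{iw_ky}-1|^2,\qquad q(\ell)=4\pi\int_{\mathbb R}p_\ell^2f_\alpha^2\,dy.$$
We have $p_\ell(y)=(\ell\cdot v_1)y^2+O(y^4)$. So $q$ is finite everywhere if $\alpha<3/2$, and exactly on $v_1^\perp$ if $\alpha\ge3/2$. It is positive definite where it is finite.

Define a symmetric matrix $J$ by $x^TJx=\sup_\ell\{2\ell\cdot x-q(\ell)\}$. It is invertible if $\alpha<3/2$, and its kernel is $\mathbb Rv_1$ if $\alpha\ge3/2$. For $m\ge3$, the vector $v_1$ is not in the range of $D$, so we can put
$$\Omega=(D^TJD)^{-1},\qquad B=\Omega D^TJ.$$
By the Gauss–Markov theorem, the second row $\ell^*$ of $B$ minimizes $q$ on $\mathcal L_0$, and $q(\ell^*)=\Omega_{22}$. If $\alpha\ge3/2$, then $\ell^*\in\mathcal L_1$.

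**The Rosenblatt variable.** For $\alpha>3/2$, let $\mu_i\ge0$ be the eigenvalues of the operator $T$ on $L^2[0,1]$ with kernel $\frac12\alpha(\alpha-1)|s-t|^{\alpha-2}$. Put
$$R=\sum_i\mu_i(Z_i^2-1),$$
with independent standard normal $Z_i$. Let $P_n$ be the monic orthogonal polynomial of degree $n$ for the law of $R$. For example,
$$P_1(x)=x,\qquad P_2(x)=x^2-\frac{\langle R^3\rangle}{\langle R^2\rangle}x-\langle R^2\rangle.$$
The variable $R$ has a density and an exponential right tail. Hence no nonconstant polynomial in $R$ is Gaussian, even after adding an independent Gaussian variable. Below, $Z$ is standard normal and independent of $R$.

## 3 TAMSD-based estimation beyond $\alpha=3/2$

### (a) GLS with the exact covariance matrix

The GLS slope computed from the true covariance matrix of $z$ is $A_{\rm gls}=\ell_N\cdot z$, where $\ell_N$ minimizes $\operatorname{Var}(\ell\cdot z)$ over $\mathcal L_0$. This is the ideal that the procedure of [18] approximates. Put
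$$\alpha_n=2-\frac1{2n},\qquad I=\int_0^\infty\prod_{k=1}^m(t+w_k^d)^{-1}dt.$$

**Theorem 3.1.** *Assume (A), $m\ge2$ and $3/2<\alpha<2$.*

*(i) If $\alpha_n<\alpha<\alpha_{n+1}$ with $1\le n\le m-2$, then*
$$\varepsilon^{-1/2}(A_{\rm gls}-\alpha)\xrightarrow{d}\mathcal N\big(0,\min_{\mathcal L_n}q\big).$$

*(ii) If $\alpha=\alpha_n$ with $2\le n\le m-1$, let $\ell^\circ$ minimize $q(\ell)+n^{-2}(\ell\cdot v_n)^2\langle P_n(R)^2\rangle$ over $\mathcal L_{n-1}$. Put $\beta^\circ=(-1)^{n+1}\ell^\circ\cdot v_n/n$. Then*
$$\varepsilon^{-1/2}(A_{\rm gls}-\alpha)\xrightarrow{d}\sqrt{q(\ell^\circ)}\,Z+\beta^\circ\{P_n(R)-P_n(0)\}.$$
*One has $\beta^\circ\ne0$ if $n=m-1$. If $\tau\to\infty$, then for every $m\ge3$ there is a choice of $w$ for which $\beta^\circ\neq0$ at each of $\alpha_2,\dots,\alpha_{m-1}$.*

*(iii) If $\alpha>\alpha_{m-1}$, then*
$$\varepsilon^{-(m-1)d}(A_{\rm gls}-\alpha)\xrightarrow{d}\frac{d}{(m-1)I}\{P_{m-1}(R)-P_{m-1}(0)\}.$$

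*In each case the first two moments converge. In particular, exact bias correction removes the constants $P_n(0)$ and $P_{m-1}(0)$.*

For $m=2$, part (iii) is the Rosenblatt limit of [8]. For larger $m$, part (ii) shows that normality can fail at isolated exponents while it holds on both sides of them.

The Hurst indices $\alpha_n/2=1-1/(4n)$ are the classical thresholds for functionals of Hermite rank $2n$ [4]. Here, however, every non-Gaussian term is a polynomial in one Rosenblatt variable.

### (b) The plug-in estimator

For an fBm with exponent $a$, let $r_{a,kl}(i)$ be the correlation between $X(i+\tau_k)-X(i)$ and $X(\tau_l)-X(0)$. Define
$$\Sigma_N(a)_{kl}=\frac2\tau\sum_{|i|<N}\Big(1-\frac{|i|}N\Big)r_{a,kl}(i)^2,\qquad B_N(a)=\big(D^T\Sigma_N(a)^{-1}D\big)^{-1}D^T\Sigma_N(a)^{-1}.$$
The entries of $\Sigma_N$ are the variance factors $\varsigma_N$ of [18], and the bias correction of [18] equals $\frac\varepsilon2\operatorname{diag}\Sigma_N$. In our coordinates, their estimator is therefore
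$$\theta_{\rm plug}=B_N(A_{\rm stand})\Big(z+\frac\varepsilon2\operatorname{diag}\Sigma_N(A_{\rm stand})\Big).$$
Write $A_{\rm plug}$ for its second entry. Here and below, estimators are defined arbitrarily if a pilot exponent is outside $(0,2)$ or a matrix to be inverted is singular. The probability of this event tends to zero.

For $\alpha>3/2$, let $\kappa$ be the OLS slope of $v_1$ against $\log w$, and put
$$b=\tfrac12(\ell^*\cdot v_2)\langle R^2\rangle,\qquad c=\kappa\,\ell^*\cdot(v_1\log w)-\tfrac12\,\ell^*\cdot v_2.$$

**Theorem 3.2.** *Assume (A) and $m\ge3$.*

*(i) If $0<\alpha<7/4$, then $\varepsilon^{-1/2}(\theta_{\rm plug}-\theta)\xrightarrow{d}\mathcal N(0,\Omega)$.*

*(ii) If $\alpha=7/4$, then $\varepsilon^{-1/2}(A_{\rm plug}-\alpha)\xrightarrow{d}\sqrt{\Omega_{22}}\,Z+cR^2+b$.*

*(iii) If $7/4<\alpha<2$, then $\varepsilon^{-2d}(A_{\rm plug}-\alpha)\xrightarrow{d}cR^2+b$.*

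*(iv) For every $w$, one has $b\ne0$ for all but finitely many $\alpha\in[7/4,2)$. If $m=3$, then $b<0$ throughout, and $c$ has the sign of $w_2^2-w_1w_3$.*

Part (i) is due to [18] for $\alpha<3/2$. Note that no logarithmic factor appears at $\alpha=3/2$.

**Remark 3.1.** For three lags in geometric progression, $c=0$. The leading error for $\alpha>7/4$ is then deterministic, and it comes entirely from the bias correction.

**Remark 3.2.** A better pilot does not move the threshold. If $A_{\rm stand}$ is replaced by $A_{\rm plug}$, or even by the true $\alpha$, the proof applies with $\kappa=0$. The limit in (iii) becomes $-\frac12(\ell^*\cdot v_2)(R^2-\langle R^2\rangle)$.

### (c) Fitting without logarithms

For $t\in\mathbb R^2$, define the residuals
$$e_k(t)=\frac{M_N(\tau_k)-e^{t_1}w_k^{t_2}}{e^{T_{\rm stand}}\,w_k^{A_{\rm stand}}}.$$
Let $\theta_{\rm fit}$ be a measurable minimizer of
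$$e(t)^T\,\Sigma_N(A_{\rm stand})^{-1}e(t)\qquad\text{over }\ |t-\theta_{\rm stand}|_\infty\le1.\tag{3.1}$$
This uses the same TAMSD values, pilot and weight matrix as $\theta_{\rm plug}$.

**Theorem 3.3.** *Assume (A) and $m\ge3$. For every $0<\alpha<2$,*
$$\varepsilon^{-1/2}(\theta_{\rm fit}-\theta)\xrightarrow{d}\mathcal N(0,\Omega).$$

The reason is that, on the original scale, the Rosenblatt term has the profile $\tau_k^2$, which does not depend on $\alpha$. An error in the pilot therefore cannot misplace it. Table 1 compares the estimators.

| estimator | range | error scale | limit |
|---|---|---|---|
| standard [8] | $\alpha>3/2$ | $\varepsilon^{d}$ | multiple of $R$ |
| exact GLS | $3/2<\alpha<\alpha_{m-1}$, $\alpha\ne\alpha_n$ | $\sqrt\varepsilon$ | Gaussian |
| exact GLS | $\alpha=\alpha_n$, $2\le n\le m-1$ | $\sqrt\varepsilon$ | Gaussian $+\ \beta^\circ\{P_n(R)-P_n(0)\}$ |
| exact GLS | $\alpha>\alpha_{m-1}$ | $\varepsilon^{(m-1)d}$ | multiple of $P_{m-1}(R)-P_{m-1}(0)$ |
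| plug-in | $\alpha<7/4$ | $\sqrt\varepsilon$ | Gaussian |
| plug-in | $\alpha>7/4$ | $\varepsilon^{2d}$ | $cR^2+b$ |
| fit (3.1) | $0<\alpha<2$ | $\sqrt\varepsilon$ | Gaussian |

*Table 1: Asymptotic behavior of the estimators of $\alpha$ for $m\ge3$.*

Adding lags restores the rate of exact GLS, but above $7/4$ it does not make it efficient. To state this, put
$$F_a(y)=\sum_{n\in\mathbb Z}|y+2\pi n|^{-a-1},\qquad S=\partial_\alpha\log F_\alpha,\qquad g=F_{4-\alpha}/F_\alpha.$$
We regard $S$ and $g$ as functions of a uniform variable $y\in(0,\pi)$. The asymptotic Cramér–Rao bound for $\alpha$ in the fBm model with unknown $\sigma^2$ is $V_{\rm CR}=2/\operatorname{Var}S$ (cf. [7]).

**Proposition 3.1.** *Let $X$ be an fBm and $\tau=1$.*

*(i) For $w=(1,\dots,m)$ and every $\alpha\in(0,2)$, $\Omega_{22}\to V_{\rm CR}$ as $m\to\infty$.*

*(ii) Let $7/4<\alpha<2$. For every fixed set of lags and every deterministic sequence $\ell^{(N)}\in\mathcal L_0$,*
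$$\liminf_{N\to\infty}N\operatorname{Var}(\ell^{(N)}\cdot z)\ \ge\ \frac{V_{\rm CR}}{1-\varrho^2},\qquad\varrho=\operatorname{Corr}(S,g)\in(0,1).$$
*Moreover, $1-\varrho^2=O((2-\alpha)^2)$ as $\alpha\uparrow2$.*

Part (i) is a routine density argument and serves as the baseline. It shows that $\theta_{\rm fit}$ approaches full efficiency for every $\alpha$, and that $\theta_{\rm plug}$ does so for $\alpha<7/4$. By part (ii), the best efficiency available to a log-log regression with deterministic weights tends to zero as $\alpha\uparrow2$.

## 4 Testing heterogeneity

Consider a fixed number $\nu\ge2$ of independent paths with the same length and the same $m\ge3$ lags. Suppose each satisfies (A) with its own parameters $(\sigma_i^2,\alpha_i)$. Let $\hat\theta_i$ be the estimators (3.1), let $\bar\theta$ be their average, and let $\bar A$ be the second entry of $\bar\theta$. Put
$$W=\varepsilon^{-1}D^T\Sigma_N(\bar A)^{-1}D.$$

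**Intrafluid heterogeneity.** We use Cochran's statistic [5],
$$\mathcal T_{\rm intra}=\sum_{i=1}^\nu(\hat\theta_i-\bar\theta)^TW(\hat\theta_i-\bar\theta).$$

**Interfluid heterogeneity.** Suppose the paths form two internally homogeneous groups, of sizes $\nu_{\rm I}$ and $\nu_{\rm II}$, with averages $\bar\theta_{\rm I}$ and $\bar\theta_{\rm II}$. We use
$$\mathcal T_{\rm inter}=\frac{\nu_{\rm I}\nu_{\rm II}}{\nu}(\bar\theta_{\rm I}-\bar\theta_{\rm II})^TW(\bar\theta_{\rm I}-\bar\theta_{\rm II}).$$

Unlike the statistics in [18], these use one common standardizing matrix, so the unknown $\theta$ cancels exactly under the null hypothesis.

**Corollary 4.1.** *If all paths have the same parameters, with any $\alpha\in(0,2)$, then*
$$\mathcal T_{\rm intra}\xrightarrow{d}\chi^2_{2(\nu-1)},\qquad\mathcal T_{\rm inter}\xrightarrow{d}\chi^2_2.$$
*Under its fixed alternatives, each statistic tends to infinity in probability.*

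## 5 Conclusion

For TAMSD-based inference with at least three lags, the boundary $\alpha=3/2$ disappears under covariance weighting. The transitions that remain, starting at $7/4$, come from the log-linear form of the regression. Fitting the untransformed curve gives one family of limit laws on $(0,2)$, which answers the first question raised in the conclusion of [18].

Our statements are asymptotic, with $\alpha$ and $m$ fixed, and we report no simulations. Successive powers of the Rosenblatt term differ by the factor $\varepsilon^{2-\alpha}$, so convergence may be slow near $\alpha=2$. We also have not shown that $\beta^\circ\ne0$ for every set of lags when $n<m-1$.

## Appendix A. The asymptotic distribution of the TAMSD to second order

Put $U_k=M_N(\tau_k)/(\sigma^2\tau_k^\alpha)-1$, so that $z=D\theta+\log(\mathbf 1+U)$. Let $Y_0=Y$, and let $Y_h(j)=Y(j+h\tau)-Y(j)$ for $h\ge1$. Define
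$$Q_h=\frac1N\sum_{j=1}^N\big(Y_h(j)^2-\langle Y_h(j)^2\rangle\big),\qquad G_{N,k}=-\varepsilon^{-1/2}w_k^{-\alpha}\sum_{h=1}^{w_k-1}(w_k-h)Q_h.$$

We use two standard facts about centered Gaussian quadratic forms [14, Chapter 2]. All their $L^p$ norms, $p<\infty$, are equivalent. Their joint cumulants are sums of traces of products of the associated Hilbert–Schmidt operators.

**Theorem A.1.** *Under (A),*
$$U=v_1Q_0+\sqrt\varepsilon\,G_N+e_N,\qquad\|e_N\|_p=o(\sqrt\varepsilon)\ \text{ for all }p<\infty.\tag{A.1}$$
*Moreover:*

*(i) $G_N\xrightarrow{d}G\sim\mathcal N(0,\Gamma)$, where $\ell^T\Gamma\ell=q(\ell)$ for $\ell\in v_1^\perp$;*

*(ii) if $\alpha<3/2$, then $\varepsilon^{-1/2}U\xrightarrow{d}\mathcal N(0,J^{-1})$;*

*(iii) if $\alpha>3/2$ and $R_N=\varepsilon^{-d}Q_0$, then $(R_N,G_N)\to(R,G)$ in distribution and with all joint moments, where $R$ and $G$ are independent.*

*Proof. Decomposition.* Lagrange's identity gives, for every positive integer $n$,
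$$\Big(\sum_{i=0}^{n-1}Y(j+i\tau)\Big)^2=n\sum_{i=0}^{n-1}Y(j+i\tau)^2-\sum_{h=1}^{n-1}\sum_{i=0}^{n-1-h}Y_h(j+i\tau)^2.$$
Take $n=w_k$, center, and average over $j$. Moving the summation ranges to $\{1,\dots,N\}$ changes $O(\tau)$ terms, each bounded in $L^p$. Replacing the divisor $N-\tau_k$ by $N$ changes the result by a factor $1+O(\varepsilon)$. Hence
$$U-\langle U\rangle=v_1Q_0+\sqrt\varepsilon\, G_N+O_{L^p}(\varepsilon).\tag{A.2}$$
By (A), $\langle U\rangle=o(\sqrt\varepsilon)$. This proves (A.1).

*Covariances.* By (A), uniformly in $i$,
$$\langle Y_h(i)Y_{h'}(0)\rangle=r^{hh'}(i/\tau)+o(\sqrt\varepsilon).$$
Here $r^{hh'}$ is a finite difference of $r_\alpha$ whose order $n\in\{0,1,2\}$ is the number of nonzero indices among $h,h'$. By Taylor's formula,
$$|r^{hh'}(t)|\le C(1+|t|)^{\alpha-2-n},\tag{A.3}$$
uniformly in $\alpha\in(0,2)$. Isserlis' formula gives
$$\varepsilon^{-1}\operatorname{Cov}(Q_h,Q_{h'})=\frac2\tau\sum_{|i|<N}\Big(1-\frac{|i|}N\Big)\big(r^{hh'}(i/\tau)+o(\sqrt\varepsilon)\big)^2.$$
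The squared error terms contribute $o(1)$.

Suppose $n\ge1$ or $\alpha<3/2$. Then the bound (A.3) is square integrable, so the cross terms contribute $o(1)$ by the Cauchy–Schwarz inequality. Recall that $r_\alpha(t)=c_\alpha\int e^{ity}|e^{iy}-1|^2|y|^{-\alpha-1}dy$. Dominated convergence and Parseval's identity yield
$$\varepsilon^{-1}\operatorname{Cov}(Q_h,Q_{h'})\to4\pi\int\pi_h\pi_{h'}f_\alpha^2\,dy,\tag{A.4}$$
where $\pi_0=|e^{iy}-1|^2$ and $\pi_h=|e^{ihy}-1|^2\pi_0$ for $h\ge1$. Lagrange's identity also gives
$$|e^{iw_ky}-1|^2=w_k^2\pi_0-\sum_{h=1}^{w_k-1}(w_k-h)\pi_h.$$
This identifies the limiting covariances in (i) and (ii).

*Gaussian limits.* The operator associated with $Q_h$ has norm at most
$$N^{-1}\sum_{|i|<N}|\langle Y_h(i)Y_h(0)\rangle|.$$
By (A.3), this is $O(\varepsilon)+o(\sqrt\varepsilon)$ for $h\ge1$. For $h=0$ it is $O(\varepsilon\log(1/\varepsilon)+\varepsilon^d)+o(\sqrt\varepsilon)$. Thus the operator norm of $\varepsilon^{-1/2}Q_h$ tends to zero if $h\ge1$ or $\alpha<3/2$.

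The trace of a product of three or more operators is bounded by the operator norm of any one factor times the Hilbert–Schmidt norms of the others. So all joint cumulants of order at least three vanish in the limit. This proves (i) and (ii).

*The Rosenblatt limit.* Let $\alpha>3/2$. The cumulants of $R_N$ of order $p\ge2$ are $2^{p-1}(p-1)!\operatorname{tr}T_N^p$, where $T_N$ has the kernel
$$\varepsilon^{-d}\langle Y(\lceil Ns\rceil)Y(\lceil Nt\rceil)\rangle,\qquad s,t\in[0,1].$$
Up to a uniform error $o(\varepsilon^{1/2-d})=o(1)$, this kernel equals $\varepsilon^{-d}r_\alpha((\lceil Ns\rceil-\lceil Nt\rceil)/\tau)$. The latter converges off the diagonal to the kernel of $T$. It is bounded by $C|s-t|^{-d}$, because $\varepsilon\ge1/N$. Since $2d<1$, we get $T_N\to T$ in Hilbert–Schmidt norm.

By (A.4), $\operatorname{Cov}(R_N,G_N)=O(\varepsilon^{1/2-d})\to0$. Mixed cumulants of higher order vanish in the limit by the trace bound. The law of $(R,G)$ has exponential moments and is therefore determined by its moments. This proves (iii). ∎

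## Appendix B. Some lemmas

**Lemma B.1.** *Assume (A) and $\alpha>3/2$. For every $n\ge1$,*
$$z-D\theta=\sum_{j=1}^n\frac{(-1)^{j+1}}j\,\varepsilon^{jd}R_N^j\,v_j+\sqrt\varepsilon\,G_N+O_{L^2}(\varepsilon^{(n+1)d})+o_{L^2}(\sqrt\varepsilon).$$

*Proof.* We can write $1+U_k=s\sum_ia_iZ_i^2$, where $a_i\ge0$, $\sum_i a_i=1$ and $s\to1$. By concavity,
$$\log s+\sum_ia_i\log Z_i^2\le\log(1+U_k)\le U_k.$$
So $\log(1+U_k)$ is bounded in every $L^p$.

By Theorem A.1, $\|U_k\|_p=O(\varepsilon^d)$ for all $p$. Hence $\mathbb P(|U_k|>1/2)$ decays faster than any power of $\varepsilon$. We apply Taylor's formula on $\{|U_k|\le1/2\}$ and Hölder's inequality on its complement. This shows that $\log(1+U_k)$ differs from its Taylor polynomial of degree $n$ by $O_{L^2}(\varepsilon^{(n+1)d})$.

Finally, (A.1) gives $U_k^j=w_k^{jd}Q_0^j+O_{L^2}(\varepsilon^{d+1/2})$ for $j\ge2$. ∎

Define
$$\lambda_N(a)=\frac2\tau\sum_{|i|<N}\Big(1-\frac{|i|}N\Big)r_a(i/\tau)^2.$$
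By (A) and (A.3),
$$\operatorname{Var}Q_0=O(\varepsilon\lambda_N(\alpha)),\qquad\varepsilon\lambda_N(\alpha)=O\big(\varepsilon\log(1/\varepsilon)+\varepsilon^{2d}\big).\tag{B.1}$$
It follows that $\theta_{\rm stand}-\theta=O_P(\sqrt{\varepsilon\lambda_N(\alpha)})$. So $A_{\rm stand}$ satisfies both hypotheses of the next lemma.

**Lemma B.2.** *Assume (A). If $\hat A\xrightarrow{P}\alpha$, then $\Sigma_N(\hat A)^{-1}\xrightarrow{P}J$. If also $(\hat A-\alpha)\log\varepsilon\xrightarrow{P}0$, then:*

*(i) $\Sigma_N(\hat A)=O_P(\lambda_N(\alpha))$;*

*(ii) for $\alpha\ge3/2$, $\ Q_0\,\Sigma_N(\hat A)^{-1}v(\hat A)=o_P(\sqrt\varepsilon)$;*

*(iii) for $\alpha>3/2$, $\ \varepsilon^{1-2d}\,\Sigma_N(\hat A)\xrightarrow{P}\langle R^2\rangle v_1v_1^T$.*

*Proof.* First take a deterministic sequence $a=a_N\to\alpha$, and consider an fBm with exponent $a$. The matrix $\varepsilon\Sigma_N(a)$ is the covariance matrix of the version of $U$ in which every average runs over $j=1,\dots,N$.

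That vector satisfies (A.2) with $a$ in place of $\alpha$, and $\|Q_0\|_2\to0$. Since (A.3) is uniform, (A.4) also holds along the sequence. Therefore
$$\Sigma_N(a)=\lambda_N(a)\,v(a)v(a)^T+K+o(1),\tag{B.2}$$
where $K$ is a symmetric matrix whose quadratic form equals $q$ on $v_1^\perp$. If $\alpha<3/2$, then $\lambda_N(a)$ converges as well, and $\Sigma_N(a)\to J^{-1}$.

Now let $\alpha\ge3/2$. For $a$ near $\alpha$, the formula
$$r_a(t)=\tfrac12a(a-1)\int_0^1\!\!\int_0^1|t+s-s'|^{a-2}ds\,ds'$$
shows that $r_a(t)\asymp(1+|t|)^{a-2}$. Hence $\lambda_N(a)\to\infty$. Also, $\lambda_N(a)\asymp\lambda_N(\alpha)$ whenever $(a-\alpha)\log\varepsilon$ is bounded.

Choose convergent orthonormal bases with first vector $v(a)/|v(a)|$. In these bases, (B.2) and block inversion give
$$\Sigma_N(a)=\begin{pmatrix}\lambda_N(a)|v(a)|^2+O(1)&O(1)\\O(1)&K_0+o(1)\end{pmatrix},\qquad
\Sigma_N(a)^{-1}=\begin{pmatrix}0&0\\0&K_0^{-1}+o(1)\end{pmatrix}+O\big(\lambda_N(a)^{-1}\big).$$
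Here $K_0$ is the positive definite matrix of $q$ on $v_1^\perp$. Thus $\Sigma_N(a)^{-1}\to J$ and $\Sigma_N(a)^{-1}v(a)=O(1/\lambda_N(a))$.

If $\alpha>3/2$, dominated convergence, as in the proof of Theorem A.1(iii), gives $\varepsilon^{2a-3}\lambda_N(a)\to2\operatorname{tr}T^2=\langle R^2\rangle$.

These statements hold along all deterministic sequences, so they transfer to $\hat A$ by passing to almost surely convergent subsequences. This proves the first claim, (i) and (iii). By (B.1), the expression in (ii) is $O_P(\sqrt{\varepsilon/\lambda_N(\alpha)})=o_P(\sqrt\varepsilon)$. ∎

**Lemma B.3.** *Let $x_k=w_k^d$, and let $\ell$ be the element of $\mathcal L_{m-2}$. For every function $\phi$,*
$$\ell\cdot\phi(x)=(-1)^m\frac dI\,\phi[x_1,\dots,x_m],$$
*where the brackets denote a divided difference. In particular, $\ell\cdot v_{m-1}=(-1)^md/I$.*

*Proof.* The divided difference annihilates $1,x,\dots,x^{m-2}$ and equals $1$ on $x^{m-1}$. From $\log x=\int_0^\infty\{(1+t)^{-1}-(x+t)^{-1}\}dt$ we get $\log[x_1,\dots,x_m]=(-1)^mI$. The normalization $\ell\cdot\log x=d$ fixes the constant. ∎

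## Appendix C. Asymptotic distribution of the estimators

### Proof of Theorem 3.1

Let $n$ be as in the statement, with $n=m-1$ in case (iii). Put $s_N=\sqrt\varepsilon$ and $\gamma=1$ in cases (i) and (ii). Put $s_N=\varepsilon^{nd}$ and $\gamma=0$ in case (iii). In all cases, $\sqrt\varepsilon/s_N\to\gamma$ and $\varepsilon^{(n+1)d}=o(s_N)$.

By Lemma B.1, uniformly in $\ell\in\mathcal L_0$,
$$\frac{\ell\cdot z-\alpha}{s_N}=\sum_{j=1}^n\beta_jR_N^j+\gamma\,\ell\cdot G_N+|\ell|\,o_{L^2}(1),\tag{C.1}$$
where
$$\beta_j=\beta_{N,j}(\ell)=\frac{(-1)^{j+1}}j\,\frac{\varepsilon^{jd}}{s_N}\,\ell\cdot v_j.$$
The ratio $\varepsilon^{jd}/s_N$ tends to infinity, except for $j=n$ in cases (ii) and (iii), where it equals $1$. By Theorem A.1(iii), the variance of (C.1) is $\Phi(\beta,\ell)+o(|\beta|^2+|\ell|^2)$, where
$$\Phi(\beta,\ell)=\operatorname{Var}\Big(\sum_{j=1}^n\beta_jR^j\Big)+\gamma\,\ell^T\Gamma\ell.$$

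*Step 1: a lower bound.* We claim that, for $\ell\perp\mathbf 1$,
$$\Phi(\beta_N(\ell),\ell)\ge C^{-1}\big(|\beta_N(\ell)|^2+|\ell|^2\big).\tag{C.2}$$
Since $R$ has a density, the first term of $\Phi$ is at least a constant times $|\beta|^2$. Also, $|\ell\cdot v_j|\le j|\beta_j|$.

If $\gamma=1$, then (C.2) follows because the form $(\ell\cdot v_1)^2+\ell^T\Gamma\ell$ is positive definite. If $\gamma=0$, it follows because $\mathbf 1,v_1,\dots,v_{m-1}$ is a Vandermonde basis. In particular, $\ell_N$ is unique for large $N$.

*Step 2: the limiting problem.* In case (i), call $(\beta,\ell)$ admissible if $\ell\in\mathcal L_n$. In cases (ii) and (iii), call it admissible if $\ell\in\mathcal L_{n-1}$ and $\beta_n=(-1)^{n+1}\ell\cdot v_n/n$. The remaining coordinates of $\beta$ are free.

Every finite limit point of pairs $(\beta_N(\ell^{(N)}),\ell^{(N)})$ with $\ell^{(N)}\in\mathcal L_0$ is admissible. Conversely, every admissible pair is such a limit. Indeed, the free indices satisfy $j\le m-2$, and $\mathbf 1,\log w,v_1,\dots,v_{m-2}$ are linearly independent. So we can perturb $\ell$ by $o(1)$ within $\mathcal L_0$ to make $\ell\cdot v_j=(-1)^{j+1}j\beta_js_N\varepsilon^{-jd}$ for each free index $j$.

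Compare $\ell_N$ with these sequences and use (C.2). It follows that $(\beta_N(\ell_N),\ell_N)$ is bounded, and that each of its limit points minimizes $\Phi$ among admissible pairs.

*Step 3: the minimizer.* In case (i), the unique minimizer has $\beta=0$, with $\ell$ minimizing $q$ on $\mathcal L_n$.

In cases (ii) and (iii), fix $\beta_n$. By the extremal property of monic orthogonal polynomials,
$$\operatorname{Var}\Big(\sum_j\beta_jR^j\Big)\ge\beta_n^2\langle P_n(R)^2\rangle,$$
with equality exactly when $\sum_j\beta_jx^j=\beta_n\{P_n(x)-P_n(0)\}$. In case (ii), what remains is the strictly convex problem that defines $\ell^\circ$. In case (iii), $\ell$ is the single element of $\mathcal L_{m-2}$, and Lemma B.3 gives $\beta_n=d/((m-1)I)$. The same lemma gives $\beta^\circ\neq0$ in case (ii) with $n=m-1$.

The stated limits, and the convergence of two moments, now follow from (C.1) and Theorem A.1(iii).

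*Step 4: lags with $\beta^\circ\ne0$ for every $n$.* Let $\tau\to\infty$ and $\alpha=\alpha_n$. Let $\ell'$ minimize $q$ on $\mathcal L_{n-1}$. If $\ell^\circ\cdot v_n=0$, the first order conditions give $\ell^\circ=\ell'$. So it suffices to arrange that $\ell'\cdot v_n\ne0$.

We use induction on $m$. The case $n=m-1$, and hence the case $m=3$, is covered by Lemma B.3. Now adjoin a multiplier $w_{m+1}=u$ and let $u\to\infty$, with $n\le m-1$ fixed. On $v_1^\perp$,
$$q(\ell)=4\pi c_\alpha^2\Big\|\sum_k\ell_k\psi_{w_k}\Big\|_{L^2(\mathbb R)}^2,\qquad\psi_u(y)=u\,\psi(uy),\qquad\psi(y)=\frac{|e^{iy}-1|^2-y^2}{|y|^{\alpha+1}}.$$
Here $\psi\in L^2$ because $\alpha>3/2$. The functions $\psi_{w_k}$ are linearly independent, while $u^{-1/2}\psi_u$ has constant norm and tends weakly to zero.

Take $\sqrt u\,\ell_{m+1}$ as the new coordinate. The Gram matrix then converges to a positive definite block diagonal matrix. In the constraints defining $\mathcal L_{n-1}$, the new coordinate has the coefficients $u^{-1/2}$, $u^{-1/2}\log u$ and $u^{jd-1/2}$ with $j<n$. All of them tend to zero, and the limiting constraints have full rank.

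Hence the minimizer converges to the old minimizer, with new coordinate zero. Since $u^{nd}=\sqrt u$, the value $\ell'\cdot v_n$ converges to its old nonzero value. A large $u$ therefore works for all $n\le m-1$ at once. ∎

### Proof of Theorem 3.2

Write $A=A_{\rm stand}$ and $\hat B=B_N(A)$. By Lemma B.2, $\hat B\xrightarrow{P}B$. Since $\hat BD$ is the identity,
$$\theta_{\rm plug}-\theta=\hat B\Big(\log(\mathbf 1+U)+\frac\varepsilon2\operatorname{diag}\Sigma_N(A)\Big).$$
For $\alpha\ge3/2$, Lemma B.2(ii) gives
$$Q_0\hat Bv_1=Q_0\hat B\big(v(\alpha)-v(A)\big)+o_P(\sqrt\varepsilon).\tag{C.3}$$

*The case $\alpha\le3/2$.* By (B.1) and Lemma B.2(i), the bias correction and $\log(\mathbf 1+U)-U$ are both $O_P(\varepsilon\log(1/\varepsilon))$. For $\alpha<3/2$, the claim follows from Theorem A.1(ii). For $\alpha=3/2$, the right-hand side of (C.3) is $o_P(\sqrt\varepsilon)$. The limit is then $BG$, whose covariance is $\Omega$ by Theorem A.1(i).

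*The case $\alpha>3/2$.* Lemma B.1 with $n=1$ gives $A-\alpha=\kappa\varepsilon^dR_N+o_P(\varepsilon^d)$. Also,
$$v(\alpha)-v(A)=(A-\alpha)\,v_1\log w+O_P\big((A-\alpha)^2\big).$$
By Lemma B.2(iii), the bias correction equals $\frac12\varepsilon^{2d}\langle R^2\rangle v_2+o_P(\varepsilon^{2d})$. Combining these facts with (C.3) and Lemma B.1 for $n=2$, we obtain
$$\theta_{\rm plug}-\theta=\sqrt\varepsilon\,BG_N+\varepsilon^{2d}\Big\{\kappa R_N^2\,B(v_1\log w)-\tfrac12\big(R_N^2-\langle R^2\rangle\big)Bv_2\Big\}+o_P(\sqrt\varepsilon+\varepsilon^{2d}).$$
Since $2d>1/2$ exactly when $\alpha<7/4$, parts (i)–(iii) follow from Theorem A.1.

*Part (iv), general $m$.* Substitute $\ell_k=a_kw_k^{\alpha-2}$. Then $v_1^\perp$ becomes the fixed hyperplane $\sum_ka_k=0$. On this hyperplane, $p_\ell$ does not depend on $\alpha$ and is $O(y^4)$. So $q/c_\alpha^2$ is a positive definite form in $a$ that is real analytic in $\alpha\in(0,7/2)$.

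Consequently, $\ell^*$ is analytic on $(3/2,2)$. Also, $q(\ell)/c_\alpha^2\asymp|\ell|^2$ on $v_1^\perp$, uniformly in $\alpha\in[7/4,2)$.

Put $\zeta=(v_1-\mathbf 1-d\log w)/d^2$, which tends to $\frac12\log^2w$ as $d\to0$. The set $\mathcal L_1$ is given by
$$\ell\cdot\mathbf 1=0,\qquad\ell\cdot\log w=1,\qquad\ell\cdot\zeta=-1/d.$$
Since $m\ge3$, it contains a vector of norm $O(1/d)$. Hence $|\ell^*|=O(1/d)$. From $v_2=\mathbf 1+2d\log w+4d^2\zeta+O(d^3)$ we get
$$\ell^*\cdot v_2=-2d+O(d^2).$$
So $\ell^*\cdot v_2$ is nonzero near $\alpha=2$. By analyticity, it has finitely many zeros in $[7/4,2)$.

*Part (iv), $m=3$.* Put $x_k=w_k^d$, $t_k=\log x_k$ and $\phi(x)=x\log x$. Let $\kappa'=\kappa/d$, which is the OLS slope of $x$ against $t$. Lemma B.3 gives
$$b=-\frac{d\langle R^2\rangle}{2I}<0,\qquad c=\frac d{2I}\big(1-2\kappa'\phi[x_1,x_2,x_3]\big).$$
Let $h=t_2-t_1$, $h'=t_3-t_2$ and $s=(x_3-x_1)/(h+h')$. The function $\chi(y)=\frac y2\coth\frac y2$ is strictly increasing for $y>0$. Direct computation gives
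$$\phi[x_1,x_2]=t_2-\tfrac h2+\chi(h),\qquad\phi[x_2,x_3]=t_2+\tfrac{h'}2+\chi(h').$$
Therefore
$$2\kappa'\phi[x_1,x_2,x_3]=\frac{\kappa'}s\Big(1+\frac{2(\chi(h')-\chi(h))}{h+h'}\Big).$$
Furthermore,
$$\kappa'-s=\frac{(h-h')(x_2-x_1-sh)}{3\sum_k(t_k-\bar t)^2},$$
and $x_2-x_1-sh<0$ by convexity of the exponential.

So the two positive factors in the product above both exceed $1$ if $h'>h$, both equal $1$ if $h'=h$, and are both below $1$ if $h'<h$. Hence $c$ has the sign of $h-h'$, which is the sign of $w_2^2-w_1w_3$. ∎

### Proof of Theorem 3.3

Write $t=\theta+s$ and $A=A_{\rm stand}$. Let $\Delta_N$ be the diagonal matrix with entries $\exp(D(\theta-\theta_{\rm stand}))$. Then
$$e(t)=\Delta_N(U+\mathbf 1-e^{Ds}),\qquad J_N:=\Delta_N\Sigma_N(A)^{-1}\Delta_N\xrightarrow{P}J.$$

*Consistency.* The criterion (3.1) converges in probability, uniformly on $|s|_\infty\le2$, to $(\mathbf 1-e^{Ds})^TJ(\mathbf 1-e^{Ds})$. We claim that this limit vanishes only at $s=0$. This is clear for $\alpha<3/2$.

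For $\alpha\ge3/2$, a zero means that, for some $\mu\in\mathbb R$,
$$w_k^\alpha-e^{s_1}w_k^{\alpha+s_2}-\mu w_k^2=0,\qquad k=1,\dots,m.$$
By Descartes' rule of signs, a nontrivial combination of at most three real powers has at most two positive zeros. Since $m\ge3$ and $\alpha\neq2$, this forces $s=0$. Hence $\hat s=\theta_{\rm fit}-\theta\xrightarrow{P}0$.

*Limit law.* With probability tending to one, the minimizer is interior, and
$$D^T\operatorname{diag}(e^{D\hat s})\,J_N\,(U+\mathbf 1-e^{D\hat s})=0.$$
Therefore
$$\hat s=\big(\Omega D^T+o_P(1)\big)J_NU.$$
For $\alpha<3/2$, the claim follows from Theorem A.1(ii).

For $\alpha\ge3/2$, we use the exact identity
$$\Delta_Nv_1=e^{\theta_1-T_{\rm stand}}\,v(A).$$
Together with Lemma B.2(ii), it gives $Q_0J_Nv_1=o_P(\sqrt\varepsilon)$. By (A.1), $J_NU=\sqrt\varepsilon JG_N+o_P(\sqrt\varepsilon)$. Thus $\varepsilon^{-1/2}\hat s\xrightarrow{d}BG\sim\mathcal N(0,\Omega)$. ∎

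### Proof of Proposition 3.1

Here $f_\alpha=c_\alpha F_\alpha$ on $(-\pi,\pi)$. For $0<a<2$,
$$c_a\int_{-\pi}^\pi p_\ell F_a\,dy=\sum_k\ell_kw_k^{a-\alpha}.\tag{C.4}$$
If $\ell\perp v_1$, then $p_\ell=O(y^4)$, and (C.4) extends analytically to $0<a<4$.

Put $h=c_\alpha p_\ell F_\alpha$, so that $q(\ell)=4\pi\int h^2$. Evaluating (C.4) and its derivative at $a=\alpha$ shows that $\ell\in\mathcal L_0$ if and only if
$$\int h=0,\qquad\int hS=1.\tag{C.5}$$
By the Cauchy–Schwarz inequality, the minimum of $4\pi\int h^2$ over all even $h\in L^2(-\pi,\pi)$ satisfying (C.5) is $V_{\rm CR}$.

*(i)* As $m$ grows and $\ell$ ranges over $v_1^\perp$, the functions $p_\ell$ exhaust the products of $(1-\cos y)^2$ with even trigonometric polynomials. The function $(1-\cos y)^2F_\alpha$ is bounded and almost everywhere positive. So the corresponding $h$ are dense among even $L^2$ functions. The two constraints in (C.5) are continuous and linearly independent, which gives (i).

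*(ii)* It suffices to bound the variance of $A_{\rm gls}$. By Theorem 3.1, $\lim N\operatorname{Var}A_{\rm gls}$ is either infinite or at least $q(\ell)$ for some $\ell\in\mathcal L_2$.

For such $\ell$, (C.4) at $a=4-\alpha$ gives $\int hg=0$, since $c_{4-\alpha}\ne0$. Moreover, $g\asymp|y|^{-2d}$ belongs to $L^2$ because $d<1/4$. In (C.5) we may therefore replace $S$ by its residual after projection on $1$ and $g$. The Cauchy–Schwarz inequality then gives $q(\ell)\ge V_{\rm CR}/(1-\varrho^2)$.

Since $S$ has only a logarithmic singularity at zero, $|\varrho|<1$. To see that $\varrho>0$, sum geometric series to obtain
$$\Gamma(a+1)F_a(y)=\int_0^\infty t^a\,\frac{\cosh(t(\pi-y))}{\sinh(\pi t)}\,dt,\qquad0<y<\pi.$$
Normalize the integrand at $a=\alpha$ to a probability density in $t$. Up to an additive constant, $S(y)$ is the mean of $\log t$ under this density. Up to a positive factor, $g(y)$ is the mean of $t^{2d}$.

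For $y<y'$, the ratio $\cosh(t(\pi-y))/\cosh(t(\pi-y'))$ is strictly increasing in $t$. So $S$ and $g$ are both strictly decreasing in $y$, and $\varrho>0$.

Finally, Taylor's formula in $a$ gives
$$g=1+2dS+O\big(d^2(1+\log^2y)\,y^{-2d}\big).$$
For $d\le1/8$, the remainder is $O(d^2)$ in $L^2$. Hence
$$(1-\varrho^2)\operatorname{Var}S\le\operatorname{Var}\big(S-g/(2d)\big)=O(d^2).$$
Since $\operatorname{Var}S$ has a positive limit as $\alpha\uparrow2$, the proof is complete. ∎

### Proof of Corollary 4.1

Under the null hypothesis, the vectors $\varepsilon^{-1/2}(\hat\theta_i-\theta)$ converge to independent $\mathcal N(0,\Omega)$ vectors by Theorem 3.3. By Lemma B.2, $\varepsilon W\xrightarrow{P}\Omega^{-1}$. The chi-square limits follow.

Under a fixed alternative, $\bar A$ converges to a point of $(0,2)$, so $\varepsilon W$ still has a positive definite limit. Each $\hat\theta_i$ is consistent, and the parameter vectors of differing paths stay a positive distance apart. Hence the statistics diverge. ∎
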